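# On the existence of estimates for independent observations: a proof without tests

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider independent observations $X_\ell$, $\ell\in L$, with values in measurable spaces $(\mathcal X_\ell,\mathcal A_\ell)$. Their laws $p_{\theta,\ell}$ depend on a parameter $\theta$ in a nonempty set $\Theta$. The sets $L$ and $\Theta$ may have any cardinality. Write $P_\theta$ for the law of $X=(X_\ell)$ on the product space $(\mathcal X,\mathcal A)$, and put

$$h^2(p,q)=\tfrac12\int\big(\sqrt{dp}-\sqrt{dq}\big)^2,\qquad H^2(s,t)=\sum_\ell h^2(p_{s,\ell},p_{t,\ell})\in[0,\infty].$$

Suppose that $(\Theta,H)$ has dimension at most $D\ge1$, in the sense of Assumption 1 below. The main theorem of LeCam [1] gives a transition, that is, a generalized estimate, whose risk for the loss $H^2$ is at most

$$B_0=54D+(4.02)D\log D+24 .$$

For $\Sigma$-finite experiments it also gives an ordinary randomized estimate with risk at most $2B_0+2/125^2$. We prove both assertions, under the same hypotheses, with the single smaller bound

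$$16(D+1).$$

The order $D$ is not new. It follows from the work of Birgé [2], [3], [4], whose method is the simplest earlier one known to us; see [5] and [6, Section 32.2] for later accounts. That method builds tests between Hellinger balls with exponentially small errors. It then combines all the pairwise tests by a selection rule, sums their errors over shells, and integrates the resulting tail bound. The $\rho$-estimators of [7] use a related test statistic and an empirical process bound.

The proof below has no test, no selection rule and no tail bound. By the minimax theorem it suffices to treat a prior with finite support. We draw once from the posterior and round the result to a net. A symmetry shows that the squared error of this draw is controlled by its conditional entropy. The dimension assumption shows that this entropy is at most a multiple of $D+1$ plus a small fraction of the same squared error. The two inequalities together give the bound. Apart from the passage from priors to maximum risks, the only tools are Jensen's inequality and the triangle inequality.

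Several ingredients are borrowed.

- Lemma 1 is the entropy step of Marton's proof of the blowing-up lemma [8], written for Hellinger distances. Joining two points through conditioned laws is also in the spirit of her argument.
- The symmetry between the parameter and a posterior draw is standard. It is used in [9] and in the recent Bayesian proofs [10], [11] of theorems on suprema of processes.
- Yang and Barron [12] bound risks by information, using Kullback–Leibler coverings, which Assumption 1 does not provide.
- The use of the convexity of Hellinger balls goes back to LeCam and Birgé. The reduction to priors with finite support and to a discrete net is already in [1, Section 5].

What we believe to be new is Proposition 1 and its use in place of tests.

## 2. Description of the Bayes scheme

An *array* is a family $u=(u_\ell)$ in which $u_\ell$ is a probability measure on $\mathcal A_\ell$. Each $\theta$ defines the array $(p_{\theta,\ell})$, and we extend $H$ to arrays by $H^2(u,v)=\sum_\ell h^2(u_\ell,v_\ell)$. This extension satisfies the triangle inequality. Also $H^2(u,v)$ is convex in $v$, because $h^2(p,q)=1-\int\sqrt{dp\,dq}$ and the square root is concave. For a random variable $Z$ with values in $[0,\infty]$, write $\|Z\|=(EZ^2)^{1/2}$.

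**Lemma 1.** *On any probability space, let the $X_\ell$ be independent with laws $p_\ell$. Let $A$ be an event of positive probability, and let $q_\ell$ be the law of $X_\ell$ given $A$. Then*

$$2H^2(p,q)\le\log\frac1{\Pr(A)} .$$

*Proof.* Since $q_\ell\le p_\ell/\Pr(A)$, there is a bounded density $f_\ell=dq_\ell/dp_\ell$. The inequality $f\log f\ge2(f-\sqrt f)$ gives

$$E[\log f_\ell(X_\ell)\mid A]=\int f_\ell\log f_\ell\,dp_\ell\ge2h^2(p_\ell,q_\ell).$$

For a finite set $M\subset L$, independence gives $E\prod_{\ell\in M}f_\ell(X_\ell)=1$. By Jensen's inequality,

$$2\sum_{\ell\in M}h^2(p_\ell,q_\ell)\le\log E\Big[\prod_{\ell\in M}f_\ell(X_\ell)\,\Big|\,A\Big]\le\log\frac1{\Pr(A)} .$$

Take the supremum over $M$. ∎

Fix $\varepsilon>0$, and let $S$ be a maximal subset of $\Theta$ whose distinct points are at distances greater than $\varepsilon$. By maximality there is a map $j:\Theta\to S$ with $H(\theta,j(\theta))\le\varepsilon$ for all $\theta$.

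Let $\pi$ be a prior with finite support. Draw $\xi$ from $\pi$, then $X$ from $P_\xi$, then $\eta$ from the posterior distribution given $X$. With $m=\sum_a\pi(a)P_a$ and $g_a=dP_a/dm$, the joint law is

$$\Pr(\xi=a,\ \eta=b,\ X\in dx)=\pi(a)\pi(b)\,g_a(x)g_b(x)\,m(dx).\tag{1}$$

Put $\sigma=j(\xi)$ and $\tau=j(\eta)$. Then $\tau$ is a randomized estimate based on $X$, with finitely many values. Define

$$r=\|H(\sigma,\tau)\|,\qquad c(a,t)=\Pr(\tau=t\mid\xi=a),\qquad I=E\log\frac1{c(\xi,\tau)} .$$

The number $I$ is the conditional entropy of $\tau$ given $\xi$. It is finite, since $(\xi,\tau)$ takes finitely many values.

**Proposition 1.** *For every prior with finite support, $r\le2\varepsilon+\sqrt{2I}$. In particular, $r$ is finite.*

*Proof.* Define two random arrays by

$$U_\ell=\text{law of }X_\ell\text{ given }(\sigma,\tau),\qquad V_\ell=\text{law of }X_\ell\text{ given }(\xi,\tau).$$

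These involve only conditioning on finitely many events of positive probability.

The law (1) is symmetric in $a$ and $b$. Hence $(\sigma,\tau)$ has the same law as $(\tau,\sigma)$, and $U$ is a symmetric function of this pair. So $H(\sigma,U)$ and $H(\tau,U)$ have the same distribution, and

$$r\le\|H(\sigma,U)\|+\|H(\tau,U)\|=2\|H(\sigma,U)\| .$$

Since $\sigma$ is a function of $\xi$, the array $U$ is the conditional mean of $V$ given $(\sigma,\tau)$. Convexity and the triangle inequality give

$$\|H(\sigma,U)\|\le\|H(\sigma,V)\|\le\varepsilon+\|H(\xi,V)\| .$$

Given $\xi=a$, the $X_\ell$ are independent with laws $p_{a,\ell}$. Lemma 1, applied to this conditional probability with $A=\{\tau=t\}$, yields $2H^2(\xi,V)\le\log(1/c(\xi,\tau))$. Therefore

$$\|H(\xi,V)\|\le\sqrt{I/2}.$$

Combine the three displays. ∎

## 3. Application of the dimensionality restriction

The hypothesis of [1] is the following.

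**Assumption 1.** *For each $d\ge1/125$, any subset of $\Theta$ with $H$-diameter at most $2d$ is contained in a union of at most $2^D$ sets with diameter at most $d$.*

From now on Assumption 1 is in force, and

$$\varepsilon=\tfrac14\sqrt{D+1},\qquad B=16(D+1)=(16\varepsilon)^2 .$$

Only the values $d\ge\varepsilon\ge1/4$ will be used. For these it makes no difference whether the assumption is stated for diameter exactly $2d$ or at most $2d$.

**Lemma 2.** *A ball of finite radius contains finitely many points of $S$. Moreover, for every $s\in S$,*

$$\sum_{t\in S}2^{-H^2(s,t)/4}\le2^{4(D+1)} .$$

*Proof.* Let $k\ge1$. A ball of radius $2^{k-1}\varepsilon$ has diameter at most $2^k\varepsilon$. By $k$ applications of Assumption 1, it is covered by at most $2^{kD}$ sets of diameter at most $\varepsilon$. Each of these holds at most one point of $S$, so the ball holds at most $2^{kD}$ points of $S$.

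Points at infinite distance from $s$ contribute zero to the sum. For any other $t$, let $k=k(t)$ be the least integer $k\ge1$ with $H(s,t)\le2^{k-1}\varepsilon$. Then

$$k\le4+\frac{H^2(s,t)}{64\varepsilon^2}=4+\frac{H^2(s,t)}{4(D+1)} .$$

Indeed, this is trivial for $k\le4$, and for $k\ge5$ one has $H^2(s,t)/(64\varepsilon^2)>4^{k-5}\ge k-4$. Thus the term of index $t$ is at most $2^{4(D+1)}2^{-k(D+1)}$. The whole sum is at most

$$2^{4(D+1)}\sum_{k\ge1}2^{kD}\,2^{-k(D+1)}=2^{4(D+1)} .\qquad∎$$

**Proposition 2.** *Under Assumption 1, for every prior with finite support, $EH^2(\xi,\tau)\le B$.*

*Proof.* We know that $r$ is finite. By Jensen's inequality and Lemma 2,

$$I-\frac{\log2}{4}\,r^2=E\log\frac{2^{-H^2(\sigma,\tau)/4}}{c(\xi,\tau)}\le\log\sum_a\pi(a)\sum_{t\in S}2^{-H^2(j(a),t)/4}\le64\varepsilon^2\log2 .$$

Put $y=r/\varepsilon$. Since $2\log2<1.4$, Proposition 1 gives

$$y\le2+\sqrt{1.4\,(64+y^2/4)} .$$

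The right side has slope less than $1$, and at $y=15$ it equals $2+\sqrt{168.35}<15$. Hence $y<15$, and $\|H(\xi,\tau)\|\le\varepsilon+r\le16\varepsilon$. ∎

## 4. Extension to arbitrary parameter sets

It remains to pass from Bayes risks to maximum risks. This is a routine separation and compactness argument, which we give in full.

Let $L(\mathcal E)$ be the $L$-space of the experiment $\mathcal E=\{P_\theta\}$, that is, the band generated by the $P_\theta$ among the finite signed measures on $\mathcal A$. Let $\Gamma$ be any uniform lattice of bounded functions on $\Theta$; this includes the lattices allowed in [1]. A *transition* is a positive linear map $T:L(\mathcal E)\to\Gamma^*$ which preserves the mass of positive elements. Its risk for the loss $H^2$ is

$$R(T,\theta)=\sup\{\gamma TP_\theta:\ \gamma\in\Gamma,\ \gamma\le H^2(\cdot,\theta)\}.$$

The experiment is *$\Sigma$-finite* if $\mathcal X$ has a partition into measurable pieces $\mathcal X_i$, possibly uncountably many, such that:

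- (a) on each $\mathcal X_i$, all the $P_\theta$ are dominated by a finite measure $\mu_i$ carried by $\mathcal X_i$;
- (b) each $P_\theta$ is the sum of its restrictions to the pieces;
- (c) a set is measurable whenever its intersections with all the pieces are measurable.

**Theorem 1.** *Let the $P_\theta$ be product measures as in Section 1, with $\Theta$ and $L$ arbitrary, and suppose that Assumption 1 holds. Then there is a transition $T$ from $L(\mathcal E)$ to $\Gamma^*$ such that*

$$R(T,\theta)\le16(D+1)\quad\text{for all }\theta\in\Theta .$$

*If the experiment is also $\Sigma$-finite, there is a randomized estimate $\hat\theta$, given by a Markov kernel, such that $E_\theta H^2(\hat\theta,\theta)\le16(D+1)$ for all $\theta\in\Theta$.*

*Proof.* A *rule* will mean a family $(\varphi_t)_{t\in S}$ of nonnegative measurable functions on $\mathcal X$ which sum to $1$ and of which only finitely many are nonzero. The estimate $\tau$ of Section 2 is given by a rule.

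*Finite subsets.* Fix a finite nonempty set $F\subset\Theta$ and an integer $n\ge1$. As $\varphi$ ranges over the rules, the vectors with coordinates

$$y_\theta=\sum_t\min\{H^2(\theta,t),n\}\int\varphi_t\,dP_\theta,\qquad\theta\in F,$$

form a convex subset of $\mathbb R^F$. Suppose this set missed the open convex set $\{\max_\theta y_\theta<B+1/n\}$. A separating hyperplane would then give a prior $\pi$ on $F$ with $\sum_\theta\pi(\theta)y_\theta\ge B+1/n$ for every rule, contrary to Proposition 2. So some rule $\varphi^{F,n}$ satisfies

$$y_\theta<B+1/n\quad\text{for all }\theta\in F.\tag{2}$$

*The transition.* Take an ultrafilter on the pairs $(F,n)$ along which $n\to\infty$ and each $\theta$ eventually belongs to $F$. For any finite signed measure $\mu$ on $\mathcal A$, set

$$(T\mu)(t)=\lim\int\varphi^{F,n}_t\,d\mu,\qquad t\in S .$$

This is a positive linear map into $\ell^1(S)$, of norm at most $1$.

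Fix $\theta$ and $\rho>0$. The set $S_\rho=\{t\in S:H(\theta,t)\le\rho\}$ is finite by Lemma 2. Apply (2) and Markov's inequality with $\theta\in F$ and $n\ge\rho^2$, and pass to the limit:

$$\sum_{t\in S_\rho}H^2(\theta,t)\,(TP_\theta)(t)\le B,\qquad\sum_{t\in S_\rho}(TP_\theta)(t)\ge1-\frac B{\rho^2}.$$

Letting $\rho\to\infty$ shows that $TP_\theta$ is a probability measure, carried by points at finite distance from $\theta$, and that

$$\int H^2(\theta,t)\,(TP_\theta)(dt)\le B.\tag{3}$$

The loss of mass $\mu\mapsto\mu(\mathcal X)-\sum_t(T\mu)(t)$ is a positive continuous linear functional which vanishes at every $P_\theta$. It therefore vanishes on the band $L(\mathcal E)$ which they generate. Thus $\gamma T\mu=\sum_t\gamma(t)(T\mu)(t)$ defines a transition, and (3) gives $R(T,\theta)\le B$.

*The kernel.* Assume (a), (b) and (c). For each $i$, the measure $T\mu_i$ is carried by a countable set $S^i\subset S$. By positivity and continuity, so is $T\mu$ for every $\mu\ll\mu_i$. By the duality of $L^1(\mu_i)$ and $L^\infty(\mu_i)$, there are measurable functions $\psi^i_t$ on $\mathcal X_i$, for $t\in S^i$, such that

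$$(T\mu)(t)=\int\psi^i_t\,d\mu\quad\text{for all }\mu\ll\mu_i .$$

Since $T$ is a positive contraction, we may modify them on a $\mu_i$-null set so that $\psi^i_t\ge0$ and $\sum_t\psi^i_t\le1$ everywhere on $\mathcal X_i$.

For $x\in\mathcal X_i$, put $K(x,\cdot)=\sum_{t\in S^i}\psi^i_t(x)\,\delta_t$. This kernel is measurable by (c). By (a), (b) and the continuity of $T$, one has $\int K(x,\cdot)\,P_\theta(dx)=TP_\theta$. The deficit $1-K(x,S)$ is then zero almost surely under every $P_\theta$, and we assign it to a fixed point of $S$. The resulting estimate has law $TP_\theta$ under $P_\theta$, so (3) is the required bound. ∎

**Note 1.** For $D\ge1$ one has $16(D+1)\le B_0$. Theorem 1 therefore contains both assertions of Theorem 1 of [1].

**Note 2.** The definition of $\Sigma$-finiteness is not written out in [1]. The property used there is that a transition which sends the $P_\theta$ to Radon measures on a discrete set is represented by a Markov kernel. Our $T$ is such a transition, so that property alone would also give the second assertion.

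## 5. Supplementary remarks

Identically distributed observations need no separate treatment. For finite $\Theta$ the experiment is dominated, and Theorem 1 gives a randomized estimate with risk at most $16(D+1)$. This is below the bound $18.5+(36.8)D$ which [1] obtains in that case with a nonrandomized estimate.

For finite $\Theta$, randomization can be removed at the cost of a factor $4$. Let $\tilde\theta(x)$ minimize $s\mapsto\int H^2(s,t)\,K(x,dt)$ over $\Theta$, with ties broken in a fixed order. The triangle inequality in $L^2(K(x,\cdot))$ gives $H^2(\tilde\theta(x),\theta)\le4\int H^2(\theta,t)\,K(x,dt)$. The risk of $\tilde\theta$ is therefore at most $64(D+1)$.

Like Theorem 1 of [1], our theorem is an existence statement obtained through a minimax argument. The methods based on tests also supply explicit estimates and exponential deviation bounds. Those are not part of the theorem, and we do not claim them here.
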